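\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}

\title{Sharp limits on the robustness of contraction-based\\ model predictive control with quadratic costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contraction-based Model Predictive Control (MPC) replaces the usual terminal ingredients with a function that only has to decrease within a few steps, and lowers the weight of the stage cost as the state approaches the origin. The robust formulation of Polver, Limon, Previdi and Ferramosca stops this weight at a floor $\epsilon$ and recommends a tiny floor as a way of approaching input-to-state stability. We determine how robust the method can be near the origin, for quadratic costs and for Lipschitz plants that can contract a state $x$ with excursions of size $O(\|x\|^{1/p})$, $p>1$. For small $\epsilon$ and perturbations of amplitude $\bar w\le\epsilon^{3/2}$, the worst-case ultimate bound has exact order $\epsilon^{1/(2p-2)}+\bar w\epsilon^{-3/2}$, so the best floor gives $\bar w^{1/(3p-2)}$. Our main result is that tuning cannot improve this exponent. For each $p$, one non-smooth three-state plant forces it for every fixed maximum horizon, all fixed positive definite cost matrices, and every rule for choosing the weight. A non-quadratic cost attains $\bar w^{1/p}$, which is the best worst-case order for any controller. We also give a linear plant on which the two-stage implementation stalls, without any perturbation, at a distance from the origin that is independent of $\epsilon$.
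\end{abstract}

\section{Introduction}
A predictive controller plans several inputs, applies the first, and plans again. Nothing obliges it to carry out the rest of a plan, so a stability proof has to show that useful actions are not postponed forever. The classical way to do this uses a terminal constraint and a terminal cost that is a control Lyapunov function \cite{mayne}. Both can be hard to construct when the linearization of the plant is not stabilizable.

Contractive schemes ask for less, namely a function $\Gamma$ that can be reduced by a fixed factor within $N_p$ steps. Several of them prevent postponement by applying more than one planned input, or by remembering a contraction level or a deadline \cite{kothare,noroozi,furnsinn}. Alamir \cite{alamir} removed these devices. His controller optimizes the horizon, penalizes $\Gamma$, and multiplies the stage cost by a weight $\theta$ that decreases with the state. A later fixed-horizon variant \cite{alamir25} also relies on a terminal penalty that dominates the stage cost.

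Polver, Limon, Previdi and Ferramosca \cite{polver} extended the scheme of \cite{alamir} to perturbed systems by tightening the constraints and imposing $\theta\ge\epsilon$. They state input-to-state practical stability, and argue in their Remarks 5 and 6 that a very small $\epsilon$ nearly gives input-to-state stability. Their analysis does not quantify this. Once $\theta=\epsilon$, their bound on the increment of the value function is
\[
-\epsilon\,\alpha_\ell(\|x\|)+\lambda(\|w\|)+\epsilon N_p\bar\ell ,
\]
where $\alpha_\ell(\|x\|)$ and $\bar\ell$ are lower and upper bounds on the stage cost and $\lambda\ge0$. This expression is non-negative on the whole constraint set. It is therefore open how small an error the method guarantees, and how much could be gained from a better weight rule, a longer horizon, or a better $\Gamma$. The choice of $\Gamma$ is raised as a question in \cite[Section 4.1.3]{polver}.

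The closest negative results concern other mechanisms. Grimm, Messina, Tuna and Teel \cite{grimm} showed that state or terminal constraints combined with short horizons can leave MPC with no robustness. M\"uller and Worthmann \cite{muller}, and then Coron, Gr\"une and Worthmann \cite{coron}, gave nonholonomic plants that quadratic MPC without terminal ingredients fails to stabilize at any horizon. K\"ohler, Zeilinger and Gr\"une \cite{kohler} showed that an excessive terminal weight can degrade performance. Adapting the weight is meant to remove the obstruction in \cite{muller,coron}, and we know of no lower bound on the effect of perturbations that survives arbitrary adaptation.

In this work we prove such a bound and match it. We consider quadratic costs, initial states near the origin, and Lipschitz plants that can contract $x$ with excursions $O(\|x\|^{1/p})$, where $p>1$. The nonholonomic example of \cite{alamir,polver} belongs to the class $p=2$. For small perturbation amplitude $\bar w$, the worst-case value of $\limsup_k\|x(k)\|$ has the following exact orders.
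\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
Controller & General $p$ & $p=2$\\ \hline
MPC of \cite{polver}, small floor $\epsilon\ge\bar w^{2/3}$ & $\epsilon^{1/(2p-2)}+\bar w\epsilon^{-3/2}$ & $\epsilon^{1/2}+\bar w\epsilon^{-3/2}$\\
The same MPC, best weight rule & $\bar w^{1/(3p-2)}$ & $\bar w^{1/4}$\\
Best controller of any kind & $\bar w^{1/p}$ & $\bar w^{1/2}$\\ \hline
\end{tabular}
\end{center}
The lower bound in the second row is the main result. A single plant gives it for every horizon and all positive definite cost matrices, which affect only the constant. The weight may even depend on future perturbations, and the bound applies equally to fixed-horizon MPC with an adaptive quadratic terminal penalty. The plant is Lipschitz but not smooth, and its state constraints are inactive. The perturbation is constant, and works by making it slightly cheaper to act at the next step than to act now.

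Section \ref{sec:prelim} sets out the plants and controllers. Section \ref{sec:main} states the bounds. Section \ref{sec:cases} exhibits postponement in a linear and a polynomial plant, and Section \ref{sec:concl} concludes. The theorems and lemmas are proved in the Appendix.

\subsection*{Notation}
The Euclidean norm is $\|\cdot\|$, and $\|x\|_P=(x^\top Px)^{1/2}$. We write $(a,b)$ for a stacked vector, $t_+=\max\{t,0\}$, and $\langle t\rangle=\sgn(t)|t|^p$. The symbols $\oplus$ and $\ominus$ are the Minkowski sum and the Pontryagin difference. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $p$, the horizon $N_p$, the cost matrices, the penalty $\xi$, the constraint sets, and the constants in Assumptions \ref{as:reg} and \ref{as:con}. They never depend on time, on $\epsilon$ or $\bar w$, on the weight sequence, or on the plant parameter $d$ introduced below.

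\section{Preliminaries}\label{sec:prelim}
We first attach an order to the contraction property, and then describe the controllers to be analyzed.

\subsection{Contractivity with small excursions}
Consider the system with measured state
\begin{equation}\label{eq:sys}
x(k+1)=f(x(k),u(k),w(k)),\qquad x(k)\in\mathcal X,\quad u(k)\in\mathcal U,\quad \|w(k)\|_\infty\le\bar w\le1 .
\end{equation}
A \emph{plan} is a sequence $\mathbf u=\{u_0,\dots,u_{q-1}\}\in\mathcal U^q$ of length $1\le q\le N_p$. Its predictions from $x$ and its running cost are
\[
\hat x_0=x,\qquad \hat x_{j+1}=f(\hat x_j,u_j,0),\qquad J(x,\mathbf u)=\sum_{j=0}^{q-1}\ell(\hat x_j,u_j).
\]

\begin{assumption}[Lipschitz plant and quadratic costs]\label{as:reg}
The sets $\mathcal X$ and $\mathcal U$ are compact neighbourhoods of the origin. The map $f$ is Lipschitz on bounded sets and $f(0,0,0)=0$. The costs are $\Gamma(x)=x^\top Px$ and $\ell(x,u)=x^\top Qx+u^\top Ru$, with $P,Q,R$ symmetric positive definite.
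\end{assumption}

\begin{assumption}[Contractivity of order $p>1$]\label{as:con}
There are $\gamma\in(0,1)$ and $M,r>0$ such that every $x$ with $\|x\|_P\le r$ has a plan with
\begin{equation}\label{eq:con}
\Gamma(\hat x_q)\le\gamma\,\Gamma(x),\qquad J(x,\mathbf u)\le M\,\Gamma(x)^{1/p}.
\end{equation}
\end{assumption}

A plant with a stabilizable linearization satisfies Assumption \ref{as:con} for every $p>1$ once $N_p$ is large enough. The nonholonomic integrator $x^+=(x_1+u_1,\,x_2+u_2,\,x_3+x_1u_2)$ satisfies it with $p=2$ and $N_p=3$. Indeed, with $b=\|x\|^{1/2}$, the inputs $(b-x_1,0)$, $(-b,-x_3/b)$, $(0,x_3/b-x_2)$ steer $x\ne0$ to the origin.

\begin{remark}
Some restriction on the excursions is necessary. The plant $x_1^+=u$, $x_2^+=(2-\frac32x_1^2)x_2$, with $|x_1|,|u|\le1$, contracts by any prescribed factor if $u=1$ is held long enough and then released. Yet every bounded trajectory with $x_2(0)\neq0$ has $\limsup_k|x_1(k)|\ge\sqrt{2/3}$.
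\end{remark}

\subsection{Problem formulation}
We use the tightening of \cite[Appendix B.1]{polver}. Let $L_x,L_w$ be matrices of component-wise Lipschitz constants of $f$ for $x\in\mathcal X$, $u\in\mathcal U$ and $\|w\|_\infty\le1$. Let $\mathcal F(j)$ be the centred box with half-widths $\bar wL_x^jL_w\mathbf 1$, and put $\mathcal R(0)=\{0\}$ and $\mathcal R(j+1)=\mathcal R(j)\oplus\mathcal F(j)$. A plan is \emph{admissible} at $x$ if $\hat x_j\in\mathcal X\ominus\mathcal R(j)$ for $0\le j\le q$. If $q>1$, its tail $\{u_1,\dots,u_{q-1}\}$ is then admissible at $f(x,u_0,w)$, because by induction the $j$th new prediction lies in $\hat x_{j+1}+\mathcal F(j)\subseteq\mathcal X\ominus\mathcal R(j)$.

The controller of \cite{polver} has parameters $\xi,\epsilon>0$ and $\nu\in(0,1)$. It applies the first input of a shortest global minimizer of
\begin{equation}\label{eq:mpc}
\min_{\mathbf u\text{ admissible}}\ \theta(k)J(x(k),\mathbf u)+\xi\min_{1\le j\le q}\Gamma(\hat x_j),
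\end{equation}
where $\theta(0)=\max\{\epsilon,\nu\Gamma(x(0))\}$ and
\begin{equation}\label{eq:rule}
\theta(k)=\begin{cases}\theta(k-1)&\text{if }\Gamma(x(k))>\theta(k-1),\\ \max\{\epsilon,\nu\Gamma(x(k))\}&\text{otherwise.}\end{cases}
\end{equation}
Cutting a plan at the instant where $\Gamma$ is smallest does not increase its cost. The selected plan therefore also minimizes, over admissible plans,
\begin{equation}\label{eq:V}
V_\rho(x,\mathbf u)=\rho J(x,\mathbf u)+\Gamma(\hat x_q),\qquad \rho=\rho(k)=\theta(k)/\xi .
\end{equation}
Our main lower bound applies to a larger family of controllers.

\begin{definition}[Quadratic MPC]\label{def:q}
A \emph{quadratic MPC} chooses at each time a weight $\rho(k)\ge0$ in any manner. It then applies the first input of an admissible plan whose cost $V_{\rho(k)}$ is no larger than that of any admissible plan of length $N_p$.
\end{definition}

This includes \eqref{eq:mpc} with an arbitrary weight rule, and fixed-horizon MPC with terminal cost $\Gamma/\rho(k)$. We measure robustness by the ultimate bound
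\[
B=\limsup_{k\to\infty}\|x(k)\|,
\]
with $B=\infty$ if the optimization problem ever becomes infeasible.

Our examples will satisfy the hypotheses of \cite[Theorems 1 and 2]{polver}. These include $\xi\ge2N_p\bar\ell/(1-\gamma)$, where $\bar\ell=\max_{\mathcal X\times\mathcal U}\ell$; our results hold for every $\xi>0$. Under Assumption \ref{as:reg}, the others reduce to the following.
\begin{itemize}
\item[(H1)] Every $x\in\mathcal X$ has a plan with $\Gamma(\hat x_q)\le\gamma\Gamma(x)$.
\item[(H2)] The origin lies in $\mathcal X\ominus\mathcal R(N_p)$, and there is a robust controlled invariant set $\Omega\subseteq\mathcal X$ from which the nominal system can reach $\mathcal X\ominus\mathcal R(1)$ in one step.
\item[(H3)] $\{x:\Gamma(x)\le\gamma\max_{\mathcal X}\Gamma\}\subseteq\Omega\ominus\mathcal R(1)$.
\end{itemize}

\section{The robustness limits of contraction-based MPC}\label{sec:main}
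We begin with an error estimate for \eqref{eq:mpc}--\eqref{eq:rule}. We then construct plants that attain it and resist every tuning, and finally compare with the best possible controller.

\subsection{An explicit error bound}
\begin{theorem}[Upper bound]\label{th:up}
Under Assumptions \ref{as:reg} and \ref{as:con} there are $c,C>0$ with the following property. If $\epsilon\le c$, $\bar w\le c\epsilon$ and $\|x(0)\|\le c$, then the controller \eqref{eq:mpc}--\eqref{eq:rule} is feasible at all times and
\begin{equation}\label{eq:up}
\|(x(k),u(k))\|\le C\Big(\epsilon^{-1/2}(1-c\epsilon)^k\|x(0)\|+\epsilon^{1/(2p-2)}+\bar w\,\epsilon^{-3/2}\Big).
\end{equation}
In particular, for small $\bar w>0$ the floor $\epsilon=\bar w^{(2p-2)/(3p-2)}$ gives $B\le C\bar w^{1/(3p-2)}$.
\end{theorem}
\begin{proof}See Appendix \ref{ap:up}.\end{proof}

Lowering the floor reduces the nominal offset in \eqref{eq:up}, but raises the coefficient of $\bar w$. We show next that both effects really occur.

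\subsection{A plant that resists every tuning}
Fix $p>1$ and $d\in(0,1]$. The plant $\Sigma_{p,d}$ has state $x=(s,z,y)$, scalar $u$ and $w$, constraint sets $\mathcal X=[-1,1]\times[-3,3]\times[-1,1]$ and $\mathcal U=[-2,2]$, and dynamics
\begin{equation}\label{eq:plant}
s^+=s-h(s,z,u)+\sgn(y)\min\{|y|,|u|\}+w,\qquad z^+=u,\qquad y^+=w,
\end{equation}
where
\[
h(s,z,u)=\sgn(s)\Big(\min\big\{\kappa(z)|s|,\ \langle z\rangle-|s|,\ \tfrac s2-\langle u\rangle\big\}\Big)_+,\qquad
\kappa(z)=\begin{cases}1/8,&z\le d,\\ z/(8d),&d\le z\le2d,\\ 1/4,&z\ge2d.\end{cases}
\]
The value $d=1$ suffices for the main theorem.

The plant has three relevant features. A correction of $s$ takes two steps and starts with an input larger than $|s|^{1/p}$. That input lets the stored perturbation $y$ leak into $s$, whereas after one idle step the prediction has $y=0$. Finally, a sequence of corrections needs one extra step to bring $z$ back to zero when $s<0$, but not when $s>0$. Hence every horizon has a spare step for one of the two signs, namely
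\[
\sigma=1\ \text{ if $N_p$ is odd},\qquad \sigma=-1\ \text{ if $N_p$ is even}.
\]

\begin{lemma}[The plant meets the design conditions]\label{le:plant}
The plants $\Sigma_{p,d}$ are Lipschitz on bounded sets, with constants independent of $d$. For all positive definite $P,Q,R$ and all sufficiently large $N_p$, they satisfy Assumption \ref{as:con} with constants independent of $d$, and they satisfy (H1)--(H3) when $\bar w\le c$.
\end{lemma}
\begin{proof}See Appendix \ref{ap:plant}.\end{proof}

We use the same Lipschitz constants in the tightening for all $d$. The next lemma describes when a quadratic MPC can start a correction. Informally, correcting an error $a$ costs about $\rho a^{2/p}$ and gains about $a^2$, so $\rho$ must be small. Waiting one step first costs about $\rho a^2$ and gains about $\bar wa$, so $\rho$ must also be large.

\begin{lemma}[Conditions for starting a correction]\label{le:key}
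For all $N_p\ge1$ and positive definite $P,Q,R$ there are $c_0\in(0,\frac12]$ and $C>0$ with the following property. Let $x=(\sigma a_0,z,\sigma\bar w)$ be a state of $\Sigma_{p,d}$ with $0<\bar w\le a_0\le c_0$ and $|z|\le2$. Let $\rho\ge0$, and let $\mathbf u$ be a plan whose cost $V_\rho$ is no larger than that of any admissible plan of length $N_p$. Write $a$ for the modulus of the first coordinate of $\hat x_1$. If $\langle u_0\rangle>a$, then
\begin{enumerate}
\item[(i)] $\rho\le Ca^{2-2/p}$;
\item[(ii)] $\bar w\le C\rho a$;
\item[(iii)] $u_0>d$ or $a\le Cd\sqrt\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{ap:key}.\end{proof}

Eliminating $\rho$ between (i) and (ii) leads to the main result.

\begin{theorem}[Lower bound for every quadratic MPC]\label{th:low}
Let $p>1$ and $d\in(0,1]$. For all $N_p\ge1$ and positive definite $P,Q,R$ there is $c>0$ such that, for every $\bar w\in(0,1]$ and every initial state, every quadratic MPC applied to $\Sigma_{p,d}$ with $w\equiv\sigma\bar w$ has
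\[
B\ge c\,\bar w^{1/(3p-2)}.
\]
\end{theorem}
\begin{proof}See Appendix \ref{ap:low}.\end{proof}

\begin{theorem}[Lower bound for a given floor]\label{th:floor}
In the setting of Theorem \ref{th:low}, let $x(0)=0$ and use the controller \eqref{eq:mpc}--\eqref{eq:rule} with $\epsilon\in(0,1]$. Then $B\ge c\,\epsilon^{1/(2p-2)}$. If $\bar w\ge Cd\epsilon^{3/2}$, then also $B\ge cd$. Consequently,
\[
\sup_{d\in(0,1]}B\ \ge\ c\min\big\{1,\ \epsilon^{1/(2p-2)}+\bar w\,\epsilon^{-3/2}\big\}.
\]
\end{theorem}
\begin{proof}See Appendix \ref{ap:floor}.\end{proof}

\begin{remark}
On the fixed plant $\Sigma_{p,1}$, a perturbation of size $C\epsilon^{3/2}$ causes a recurring error bounded below independently of $\epsilon$. Letting $\epsilon\to0$ thus removes the robustness margin, contrary to what is suggested in \cite[Remark 5]{polver}. The floor should be matched to $\bar w$, as in Theorem \ref{th:up}.
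\end{remark}

\begin{remark}
The constant in Theorem \ref{th:low} depends on $N_p,P,Q,R$, so these are held fixed as $\bar w\to0$. The theorem does not cover terminal constraints, non-quadratic costs, or schemes that commit to a deadline or to several planned inputs, such as those in \cite{kothare,noroozi,furnsinn}.
\end{remark}

\subsection{A formulation with the optimal exponent}
To see that the loss comes from the cost function, replace \eqref{eq:mpc} by
\begin{equation}\label{eq:new}
\min_{\mathbf u\text{ admissible}}\ \mu^q\big(\beta J(x,\mathbf u)^p+\Gamma(\hat x_q)\big),\qquad
\beta=\frac{1-\gamma}{2M^p},\quad \mu=\Big(\frac2{1+\gamma}\Big)^{1/N_p}.
\end{equation}
This benchmark combines known ideas: matching the degree of the cost to the plant \cite{coron}, charging for the length of the plan \cite{richards}, and weighting later instants more heavily \cite{alamirw}.

\begin{theorem}[The optimal exponent]\label{th:opt}
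Under Assumptions \ref{as:reg} and \ref{as:con}, if $\|x(0)\|\le c$ and $\bar w\le c$, then the controller \eqref{eq:new} is feasible at all times and
\[
\|(x(k),u(k))\|\le C\big(\mu^{-k/2}\|x(0)\|+\bar w\big)^{1/p}.
\]
Conversely, on $\Sigma_{p,d}$ with $w\equiv\sigma\bar w$, every input sequence gives $B\ge\bar w^{1/p}$.
\end{theorem}
\begin{proof}See Appendix \ref{ap:opt}.\end{proof}

\section{Case studies}\label{sec:cases}
For a given tuning, postponement also occurs in smooth plants. Let $\alpha\in\{1,3\}$, $\bar w\le1/100$ and $N_p=2$, and consider
\begin{equation}\label{eq:ex}
x_1^+=x_2+w,\qquad x_2^+=x_1+x_3+w,\qquad x_3^+=u^\alpha,\qquad x_4^+=x_4/4+w .
\end{equation}
With $t=x_1+x_3$, take
\begin{gather*}
\Gamma(x)=(x_1+x_4)^2+(x_2-x_1)^2+256t^2+x_4^2,\qquad \ell(x,u)=\|x\|^2+u^2,\\
\mathcal X=\{x:\ |x_1|,|x_2|,|x_4|,16|t|\le2\},\qquad\mathcal U=[-3,3].
\end{gather*}
As before, $\hat x_1$ and $\hat x_2$ denote predicted state vectors. The plant is easy to control: from the origin, the feedback $u^\alpha=-x_2$ gives $t^+=w$, and hence $\|x\|\le5\bar w$ and $|u|\le(2\bar w)^{1/\alpha}$.

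\subsection{Design conditions and predicted costs}
The plan $u_0^\alpha=t-x_2$, $u_1^\alpha=-t$ ends at $(t,t,-t,x_4/16)$, where $\Gamma=((16t+x_4)^2+x_4^2)/256$. Thus (H1) holds with $\gamma=3/256$, and Assumption \ref{as:con} holds for every $p>1$ with $p\ge\alpha$. The boxes $\mathcal R(1)$ and $\mathcal R(2)$ have half-widths $(1,1,0,1)\bar w$ and $(2,2,0,\frac54)\bar w$. The set
\[
\Omega=\{x:\ |x_1|\le\tfrac74,\ |x_2|\le\tfrac32,\ |x_4|\le1,\ 16|t|\le1\}\subseteq\mathcal X\ominus\mathcal R(1)
\]
is robustly invariant under $u^\alpha=-x_2$, which gives (H2). Finally, $\gamma\max_{\mathcal X}\Gamma\le40\gamma<\frac12$, and $\Gamma\le\frac12$ implies $|x_1|\le1$, $|x_2|\le1.23$ and $|x_4|,16|t|\le0.71$. This gives (H3).

At a state $x=(s,s,0,y)$ with $0<y\le s\le1/10$ we have
\[
\Gamma(\hat x_1)=A_1+256(s+u_0^\alpha)^2,\qquad \Gamma(\hat x_2)=A_2+u_0^{2\alpha}+256(s+u_1^\alpha)^2,
\]
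where $A_j=(s+4^{-j}y)^2+(4^{-j}y)^2$, so that $A_1-A_2\ge3sy/8>0$. A plan of length two has $J=K+u_0^2+u_0^{2\alpha}+u_1^2$, with $K=\|x\|^2+2s^2+y^2/16$. Put
\begin{equation}\label{eq:G}
G=\min_{u}\ \rho u^2+256(s+u^\alpha)^2 .
\end{equation}
Every minimizer has $u^\alpha\in[-s,0]$, and for every $u$ in this range the plans $\{u\}$ and $\{0,u\}$ are admissible.

The least value of $V_\rho$ is therefore $\rho\|x\|^2+A_1+G$ for length one. For length two it is $\rho K+A_2+G$, and is attained only with $u_0=0$. So \eqref{eq:mpc} can apply a nonzero input only if that input minimizes \eqref{eq:G} and $A_1-A_2\le\rho(K-\|x\|^2)\le3\rho s^2$. The latter condition implies
\begin{equation}\label{eq:act}
y\le8\rho s .
\end{equation}
Now let $x(0)=0$ and $w\equiv\bar w>0$. The input at time zero vanishes. Until the first nonzero input, the state is $(s,s,0,y)$ with $s=k\bar w$ and $\bar w\le y\le s$.

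\subsection{A linear plant}
Let $\alpha=1$, and take the floor $\epsilon=10^{-8}$ used in \cite{polver}. Here $\bar\ell\ge25$, so the penalty prescribed there exceeds $100$. Starting at the origin, we have $\theta\equiv\epsilon$ and $\rho<10^{-10}$. By \eqref{eq:act}, every constant perturbation with $10^{-10}\le\bar w\le10^{-2}$ carries $x_1$ beyond $1/10$ before the controller applies any nonzero input.

The two-stage formulation \cite[Section 3.3]{polver}, used for the simulations in that paper, fails even without a perturbation. Its first stage minimizes $\min_j\Gamma(\hat x_j)$ over admissible plans of length $N_p$ and records the minimizing instant. Its second stage solves \eqref{eq:mpc} with $q$ fixed to that instant.

At $(s,s,0,y)$ the first stage has value $A_2<A_1$, so it selects $q=2$. In the second stage, after division by $\xi$, a plan with $\Gamma(\hat x_1)\le\Gamma(\hat x_2)$ costs at least $\rho K+A_1+G$. Any other plan costs at least $\rho K+A_2+G+u_0^2$. Since the value $\rho K+A_2+G$ is attained, the applied input is zero for every $\rho\ge0$. With $w\equiv0$ and $x(0)=\frac1{10}(1,1,0,1)$, the closed-loop trajectory is therefore
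\[
x(k)=\tfrac1{10}(1,1,0,4^{-k})
\]
for every weight sequence. Its offset does not vanish with $\epsilon$, contrary to \cite[Remark 6]{polver}. In particular, Theorem \ref{th:up} does not extend to the two-stage formulation.

\subsection{A polynomial plant}
Let $\alpha=p=3$, $x(0)=0$ and $w\equiv\bar w>0$, and use \eqref{eq:mpc} with any weight sequence. Suppose that the first nonzero input $u$ is applied while $s\le1/10$, and put $v=-u^3>0$. Stationarity in \eqref{eq:G} gives $\rho u^2=768v(s-v)$, while comparison with the zero input gives $\rho u^2\le256v(2s-v)\le256s^2$. Hence $v\ge s/2$, and \eqref{eq:act} yields
\[
\bar w\le8\rho s\le2^{11}s^3/u^2\le2^{14}|u|^7 .
\]
So either $x_1$ exceeds $1/10$ or the input reaches modulus $\bar w^{1/7}/4$. For this tuning and any weight rule, the peak of $\|(x,u)\|$ thus exhibits the exponent $1/(3p-2)=1/7$, whereas the feedback $u^3=-x_2$ achieves $1/3$.

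\section{Conclusion}\label{sec:concl}
For Lipschitz plants that are contractive of order $p>1$, contraction-based MPC with quadratic costs can guarantee a local ultimate bound of order $\bar w^{1/(3p-2)}$. The weight rule of \cite{polver} attains this order if its floor is matched to the perturbation amplitude and the horizon is optimized jointly with the inputs. No other weight rule, fixed maximum horizon or fixed cost matrices improve the worst-case exponent, while a change in the form of the cost gives the optimal order $\bar w^{1/p}$.

These are worst-case statements over a class of plants, and they do not assert poor behaviour in the two case studies of \cite{polver}. We do not know whether a single smooth plant can force the exponent $1/(3p-2)$ at every horizon.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{th:up}}\label{ap:up}
The division into the cases $q=1$ and $q>1$ follows \cite{alamir,polver}. We apply it to $v(k)$, the square root of the optimal value of \eqref{eq:V} at time $k$.

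The predictions of the plans in \eqref{eq:con} tend to zero with $x$. After decreasing $r$, these plans are therefore admissible whenever $\bar w\le c$. The rule \eqref{eq:rule} gives
\[
\epsilon\le\theta(k+1)\le\theta(k)\le\max\{\epsilon,\Gamma(x(k))\},
\]
and we may assume $\rho(0)\le1$. Let $\|x(k)\|_P\le r$ and write $\Gamma=\Gamma(x(k))$. By Young's inequality, and after decreasing $r$ again, the plan in \eqref{eq:con} satisfies
\[
\rho(k)J\le\frac M\xi\max\{\epsilon\,\Gamma^{1/p},\Gamma^{1+1/p}\}\le\frac{1-\gamma}2\,\Gamma+e^2,\qquad e=C\epsilon^{p/(2p-2)} .
\]
With $\eta=\sqrt{(1+\gamma)/2}<1$, it follows that
\begin{equation}\label{eq:vb}
v(k)\le\eta\|x(k)\|_P+e\qquad\text{whenever }\|x(k)\|_P\le r .
\end{equation}
Put $E=2e/(1-\eta)$. Suppose that the problem is feasible at time $k$, with $v(k)\le r/2$. Then $\|x(k)\|_P\ge v(k)-e$, by \eqref{eq:vb} if $\|x(k)\|_P\le r$ and trivially otherwise.

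\textbf{Case $q=1$.} Here $\|x(k+1)\|_P\le v(k)+C\bar w\le r$. The next problem is feasible, and \eqref{eq:vb} gives $v(k+1)\le\eta v(k)+e+C\bar w$. Thus $v(k+1)-E\le\eta(v(k)-E)+C\bar w$.

\textbf{Case $q>1$.} The tail is admissible at $x(k+1)$, and its predictions move by at most $C\bar w$. The square root of its cost is a weighted Euclidean norm of its predictions and inputs. As $\rho(k+1)\le\rho(k)\le1$, the triangle inequality gives
\[
v(k+1)\le\big(v(k)^2-\rho(k)\ell(x(k),u(k))\big)^{1/2}+C\bar w .
\]
If $v(k)\le E$, then $v(k+1)-E\le C\bar w$. If $v(k)>E\ge2e$, then $\|x(k)\|_P\ge v(k)/2$, so $v(k+1)\le(1-c\epsilon)v(k)+C\bar w$.

In both cases, for $c\epsilon\le1-\eta$,
\[
(v(k+1)-E)_+\le(1-c\epsilon)(v(k)-E)_++C\bar w .
\]
By \eqref{eq:vb}, $(v(0)-E)_+\le\|x(0)\|_P$. Iterating gives
\[
v(k)\le(1-c\epsilon)^k\|x(0)\|_P+E+C\bar w/\epsilon .
\]
The right-hand side is at most $r/2$ when $\|x(0)\|$, $\epsilon$ and $\bar w/\epsilon$ are small enough. This closes the induction and proves feasibility. Finally, $v(k)^2\ge(\epsilon/\xi)\ell(x(k),u(k))$ gives \eqref{eq:up}. The stated floor makes the last two terms of \eqref{eq:up} equal, and satisfies $\bar w/\epsilon\to0$ as $\bar w\to0$.\qed

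\subsection{Proof of Lemma \ref{le:plant}}\label{ap:plant}
\textbf{Lipschitz continuity.} Since $h=0$ when $|s|\ge|z|^p$, we may replace $\kappa(z)|s|$ by $\kappa(z)\min\{|s|,|z|^p\}$ without changing $h$. This product is Lipschitz on bounded sets uniformly in $d$, because $|\kappa'(z)||z|^p\le(2d)^p/(8d)\le2^p/8$ almost everywhere. The positive part in the definition of $h$ vanishes at $s=0$, so multiplication by $\sgn(s)$ preserves the Lipschitz property. The same argument applies to the term containing $\sgn(y)$.

\textbf{Contractivity.} Let $x\in\mathcal X$, $b=(2|s|)^{1/p}\le2$ and $m=\lfloor N_p/2\rfloor-1$. Apply the input $0$, then $m$ copies of the pair $(b,-b)$, and then $0$. The modulus of the first coordinate never increases. At each step with $(z,u)=(b,-b)$, the first entry in the minimum defining $h$ is the smallest, so this modulus is multiplied by at most $7/8$. The other two coordinates end at zero. Hence (H1) holds with
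\[
\gamma=(7/8)^{2m}\,\lambda_{\max}(P)/\lambda_{\min}(P),
\]
which tends to zero as $N_p\to\infty$. Moreover $J\le C(\|x\|^2+|s|^{2/p})$, which gives Assumption \ref{as:con}.

\textbf{Invariance.} Let $\bar w\le1/28$ and
\[
\Omega_1=\{|s|\le\tfrac12,\ |z|\le2,\ |y|\le\tfrac1{28}\},\qquad \Omega_2=\{|s|\le\tfrac47,\ z=2,\ |y|\le\tfrac1{28}\}.
\]
The input $2$ maps $\Omega_1$ into $\Omega_2$ for every $w$. On $\Omega_2$ the input $-2$ gives $h=s/4$ and $|s^+|\le\frac37+\frac1{14}=\frac12$, so it maps $\Omega_2$ into $\Omega_1$. Thus $\Omega=\Omega_1\cup\Omega_2$ is a robust controlled invariant neighbourhood of the origin, and is compact in the interior of $\mathcal X$. Conditions (H2) and (H3) follow by taking first $N_p$ large and then $\bar w$ small.\qed

\subsection{Proof of Lemma \ref{le:key}}\label{ap:key}
We decrease $c_0$ finitely many times. All predictions from $x$ lie in $[-2c_0,2c_0]\times[-2,2]\times[-c_0,c_0]$, and the sets $\mathcal R(j)$, $j\le N_p$, have diameter at most $Cc_0$. So every plan is admissible.

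\textbf{Predictions and costs.} For $b>0$ define
\[
g(b,z,u)=\Big(\min\Big\{\kappa(z),\ \frac{\langle z\rangle}b-1,\ \frac\sigma2-\frac{\langle u\rangle}b\Big\}\Big)_+\in[0,\tfrac14].
\]
Then $\hat x_j=(\sigma a_j,u_{j-1},0)$ for $j\ge1$, where
\[
a=a_1=(1-g(a_0,z,u_0))a_0+\min\{\bar w,|u_0|\},\qquad a_{j+1}=(1-g(a_j,u_{j-1},u_j))a_j .
\]
Call step $j$ \emph{active} if the value of $g$ in the formula for $a_{j+1}$ is positive. The definition of $g$ gives three facts.
\begin{itemize}
\item[(G1)] If $\langle u\rangle\ge b/2$, then $g(b,z,u)=0$.
\item[(G2)] Let $|u|^p\le b/4$. If $\sigma=-1$, then $g(b,z,u)=0$. If $\sigma=1$, then $g(b,z,u)=\max_{u'}g(b,z,u')$.
\item[(G3)] If $0<\lambda\le1$, then $g(\lambda b,z,\lambda^{1/p}u)\ge g(b,z,u)$.
\end{itemize}
Since $\langle u_0\rangle>a\ge3a_0/4$, step $0$ is inactive by (G1). Hence $u_0>a^{1/p}\ge a\ge a_0\ge\bar w$, and
\[
a=a_0+\bar w\le2a_0 .
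\]
Along every plan from $x$, the modulus of the first coordinate therefore stays in $[\frac12(\frac34)^{N_p}a,\,a]$.

We drop the term $\rho x^\top Qx$, which is common to all plans. The cost becomes
\begin{equation}\label{eq:cost}
\rho\sum_{j=0}^{q-2}\psi(a_{j+1},u_j)+\rho Ru_{q-1}^2+\Gamma(\hat x_q),
\end{equation}
where $\psi(b,u)=Q_{11}b^2+2\sigma Q_{12}bu+(Q_{22}+R)u^2\ge Ru^2$.

\textbf{Proof of (i).} The zero plan of length $N_p$ costs at most $C(1+\rho)a^2$, while $\mathbf u$ costs at least $\rho Ru_0^2\ge\rho Ra^{2/p}$. Since $p>1$, we have $Ca^2\le Ra^{2/p}/2$ for small $c_0$, and (i) follows. In particular, $\rho$ is as small as we wish, and the cost of $\mathbf u$ is at most $Ca^2$. As $u_{q-1}$ is a coordinate of $\hat x_q$, we obtain
\begin{equation}\label{eq:small}
\sqrt\rho\,|u_j|\le Ca\quad(0\le j<q),\qquad |u_{q-1}|\le Ca .
\end{equation}
Call an input \emph{small} if its modulus is at most $|u_{q-1}|$. Its modulus to the power $p$ is then at most $Ca^p$. For small $c_0$, (G2) therefore applies to a small input at any step of any plan. The input $u_0$ is not small, so $q\ge2$.

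\textbf{The spare step.} Let $1\le j_1<\dots<j_m\le q-1$ be the active steps of $\mathbf u$, with $m=0$ allowed. If step $j$ is active, then $\langle u_{j-1}\rangle>a_j\ge3a_{j-1}/4$, so step $j-1$ is inactive by (G1). The pairs $\{j_i-1,j_i\}$ are thus disjoint, and $2m\le q$. If $\sigma=-1$, step $q-1$ is inactive by (G2), so $2m+1\le q$. The parity of $N_p$ now gives
\begin{equation}\label{eq:spare}
2m<N_p\quad\text{if }\sigma=1,\qquad\qquad 2m+1<N_p\quad\text{if }\sigma=-1 .
\end{equation}

\textbf{The postponed plan.} We build a plan $\mathbf u'$ of length $N_p$ from leading zeros, $m$ pairs of inputs, and a small closing input. If $\sigma=1$ and $m\ge1$, the closing input takes the place of the second input of the last pair. There is at least one leading zero, by \eqref{eq:spare} if $m\ge1$ and because $N_p\ge2$ if $m=0$. Hence $y$ does not leak into $s$, and after the zeros the first coordinate has modulus at most $a_0$.

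Let $b_i$ be this modulus just before the $i$th pair, and put $\lambda_i=b_i/a_{j_i}$. Since $a_{j_1}=a$, we have $\lambda_1\le a_0/a<1$. The $i$th pair is defined to be
\[
\big(u_{j_i-1},\ \lambda_i^{1/p}u_{j_i}\big).
\]
Assume inductively that $\lambda_i\le1$. The first input leaves $b_i$ unchanged by (G1), because $\langle u_{j_i-1}\rangle>a_{j_i}\ge b_i$. By (G3), the second input reduces it to at most $\lambda_ia_{j_i+1}$. Since $a_{j_i+1}=a_{j_{i+1}}$ for $i<m$, the ratios $\lambda_i$ are non-increasing.

By (G2), the final modulus of the first coordinate is the same for every small closing input. Write it as $\lambda a_q$. When the closing input replaces the second input of a pair, (G2) shows that the reduction can only improve. As $a_q=a_{j_m+1}$, we get $\lambda\le\lambda_m$ if $m\ge1$. If $m=0$, then $a_q=a$ and $\lambda\le a_0/a$. In every case
\begin{equation}\label{eq:lam}
\lambda\le1-\bar w/a .
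\end{equation}
Choose $\lambda u_{q-1}$ as the closing input. The terminal state of $\mathbf u'$ is then exactly $\lambda\hat x_q$.

\textbf{Proof of (ii).} We compare \eqref{eq:cost} for the two plans.
\begin{itemize}
\item The terminal cost falls by $(1-\lambda^2)\Gamma(\hat x_q)\ge c(1-\lambda^2)a^2$, and the cost of the last input does not rise.
\item The leading zeros cost at most $C\rho a^2$.
\item Each remaining input of $\mathbf u'$ comes from a distinct index $j\le q-2$ of $\mathbf u$. It contributes $\rho\psi(\tau a_{j+1},\tau'u_j)$ with $\tau,\tau'\in[\lambda,1]$. Only the cross term of $\psi$ can rise, and by \eqref{eq:small} the rise is at most
\[
2\rho|Q_{12}|(1-\lambda^2)a|u_j|\le C\sqrt\rho\,(1-\lambda^2)a^2 .
\]
By (i), for small $c_0$ these rises total at most half the terminal saving.
\item The terms of $\mathbf u$ that have been omitted are non-negative. If step $1$ is inactive, they include $\rho\psi(a_1,u_0)\ge\rho Ru_0^2$.
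\end{itemize}
Let $\chi=1$ if step $1$ is inactive and $\chi=0$ otherwise. Since $\mathbf u$ costs no more than $\mathbf u'$,
\begin{equation}\label{eq:cmp}
c(1-\lambda^2)a^2+\chi\rho Ru_0^2\le C\rho a^2 .
\end{equation}
By \eqref{eq:lam}, $1-\lambda^2\ge\bar w/a$, which proves (ii).

\textbf{Proof of (iii).} By (ii), $\rho>0$. Since $u_0^2>a^{2/p}$, inequality \eqref{eq:cmp} forces $\chi=0$ for small $c_0$. Thus $m\ge1$ and $j_1=1$.

Suppose $u_0\le d$. Then $\kappa(u_0)=1/8$, so $a_2\ge7a/8$. Repeat the construction of $\mathbf u'$ with $(2d,-2d)$ as its first pair, keeping the convention for the closing input. We have $(2d)^p\ge2u_0^p>2a$. The first step of the new pair is therefore inactive, and the second has $g=1/4$. This remains true if $\sigma=1$, $m=1$ and the closing input replaces $-2d$.

The ratio after the first pair is at most $(3/4)/(7/8)$, and the rest of the construction gives $\lambda\le6/7$. Since $a\le u_0\le d$, the zeros and the new pair cost at most $C\rho d^2$. All other terms compare as before. Hence $ca^2\le C\rho d^2$, which is (iii).\qed

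\subsection{Proof of Theorem \ref{th:low}}\label{ap:low}
Consider first any bounded trajectory of \eqref{eq:plant} with $w\equiv\sigma\bar w$ and $\bar w>0$, under arbitrary inputs. Put $b(k)=\sigma s(k)$. For $k\ge1$ we have $y(k)=\sigma\bar w$ and
\[
b(k+1)=(1-g_k)b(k)+\min\{\bar w,|u(k)|\}+\bar w ,
\]
where $g_k=h(s(k),z(k),u(k))/s(k)\in[0,\frac14]$, with $g_k=0$ if $s(k)=0$. While $b$ is negative it increases by at least $\bar w$ per step. Once it is non-negative, all later values are at least $\bar w$.

It also increases by at least $\bar w$ whenever $g_k=0$. By boundedness, $g_{k+1}>0$ for all $k$ in an infinite set $\mathcal T$. Since $z(k+1)=u(k)$, the definition of $h$ gives, for all large $k\in\mathcal T$,
\begin{equation}\label{eq:often}
\langle u(k)\rangle>b(k+1)\ge\bar w,\qquad \|x(k+1)\|\ge u(k).
\end{equation}

Now use a quadratic MPC. If $B\ge c_0$ there is nothing to prove, since $\bar w\le1$. Otherwise $\bar w\le b(k)\le c_0$ for all large $k$. The predicted value $a$ in Lemma \ref{le:key} equals $b(k+1)-\bar w$. By \eqref{eq:often}, the lemma therefore applies at all large $k\in\mathcal T$, with $a<u(k)^p$. Parts (i) and (ii) give
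\[
\bar w\le Ca^{3-2/p}\le Cu(k)^{3p-2}\le C\|x(k+1)\|^{3p-2}.
\]
Letting $k\to\infty$ in $\mathcal T$ proves the claim.\qed

\subsection{Proof of Theorem \ref{th:floor}}\label{ap:floor}
Since $x(0)=0$, the rule \eqref{eq:rule} gives $\rho(k)=\epsilon/\xi$ for all $k$. We may again assume $B<c_0$ and apply Lemma \ref{le:key} at all large $k\in\mathcal T$.

Part (i) gives $\epsilon\le Cu(k)^{2p-2}$, so $B\ge c\epsilon^{1/(2p-2)}$. If $u(k)\le d$, parts (ii) and (iii) give $\bar w<C_1d\epsilon^{3/2}$ for a suitable constant $C_1$. Hence $\bar w\ge C_1d\epsilon^{3/2}$ forces $u(k)>d$ for all large $k\in\mathcal T$, and so $B\ge d$. The last assertion follows with $d=\min\{1,\bar w/(C_1\epsilon^{3/2})\}$.\qed

\subsection{Proof of Theorem \ref{th:opt}}\label{ap:opt}
The converse follows from \eqref{eq:often}. For the first part, let $v(k)$ be the square root of the optimal value in \eqref{eq:new}, and choose $r$ as in Appendix \ref{ap:up}. The choices of $\beta$ and $\mu$, together with \eqref{eq:con}, give $v(k)\le\|x(k)\|_P$ whenever $\|x(k)\|_P\le r$.

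Suppose that the problem is feasible at time $k$ and $v(k)\le r/2$. If $q=1$, then $\|x(k+1)\|_P\le\mu^{-1/2}v(k)+C\bar w\le r$. If $q>1$, the tail is admissible at $x(k+1)$, and its cost from $\hat x_1$ is at most $v(k)^2/\mu$. The square root of this cost is a Lipschitz function of the predictions on $\mathcal X$, being a composition of norms and the map $t\mapsto t^p$. In both cases the next problem is feasible and
\[
v(k+1)\le\mu^{-1/2}v(k)+C\bar w .
\]
By induction, $v(k)\le\mu^{-k/2}\|x(0)\|_P+C\bar w\le r/2$ for small $x(0)$ and $\bar w$. The estimate follows from $\beta\,\ell(x(k),u(k))^p\le v(k)^2$.\qed

\end{document}
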